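# Learning Linear InfoMax Encoders: Tight Worst-Case Limits from Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty autoencoders learn a measurement matrix by maximizing the information that noisy measurements carry about the data. In the limit of infinite noise, the optimal matrix is given by PCA and is easy to learn. We ask how well it can be learned at finite noise, in the worst case over bounded data in arbitrary dimension, when the optimal decoder is supplied for free.

Let $S$ be the signal-to-noise budget, $m$ the number of measurements and $N$ the number of samples. For $S\ge8$, $N\ge S^3$ and $m\ge\log N$, we determine the best approximation ratio for the mutual information up to universal constants, allowing one nat of additive slack. When also $m^3\ge S\log N$, the ratio has order $1+(S/\log^2N)^{1/3}$. For $m\ge\sqrt S$ and $S\to\infty$, we show that near-optimal learning has a sharp threshold at $N=\exp((\kappa+o(1))\sqrt S)$, where $\kappa\approx0.402$. The threshold is the same for mutual information and for squared reconstruction error.

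## 1 INTRODUCTION

Statistical compressed sensing uses training data to decide which linear measurements of a signal to take. Grover and Ermon [1] make this decision with an *uncertainty autoencoder* (UAE), which maximizes a variational bound on the mutual information between a datapoint and its noisy measurements. Their Theorem 2 considers bounded data, a matrix of bounded Frobenius norm and an optimal decoder. It shows that the best encoder reduces to principal component analysis (PCA) as the noise tends to infinity. In that limit, the covariance is all one needs to know about the data.

In this work, we determine how far this conclusion extends to finite noise. We keep the norm constraints and the optimal decoder, and allow *any* procedure for choosing a matrix from $N$ samples. Mutual information is known to be hard to estimate [2, 3], but this does not settle the question. A learner can find a good encoder without knowing its value, and it can hedge by spreading its power over many directions.

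First, we show how much hedging achieves. Theorem 1 gives matching upper and lower bounds on the approximation ratio when $N\ge S^3$ and $m\ge\log N$. With enough measurements and polynomially many samples, the unavoidable loss is $S^{1/3}$ up to logarithms. The lower bound holds even if the learner knows the covariance exactly. The upper bound is attained by a simple contrastive algorithm.

Next, we compare two ways of using second moments alone. At $m=\lfloor\sqrt S\rfloor$, PCA can lose a factor of order $\sqrt S/\log S$. A random projection shaped by the second moments has ratio $O(S^{1/3})$ on every distribution (Proposition 1).

Finally, for $m\ge\sqrt S$, we find the exact exponential rate of the sample size needed for near-optimal learning (Theorem 2). This result also covers squared reconstruction error under the optimal decoder.

## 2 PRELIMINARIES

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

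**Linear encoders.** As in [1], data have norm at most $k_1$, matrices have Frobenius norm at most $k_2$, and the noise has variance $\sigma^2$. After rescaling, only the budget $S=k_1^2k_2^2/\sigma^2$ matters. We therefore let $X\sim Q$ lie in the unit ball of $\mathbb R^n$ and set
$$Y=WX+Z,\qquad Z\sim\mathcal N(0,I_m).$$
A matrix $W\in\mathbb R^{m\times n}$ is *feasible* if $\|W\|_F^2\le S$. Its two figures of merit are
$$I_Q(W)=I(X;Y),\qquad \operatorname{mmse}_Q(W)=\mathbb E\,|X-\mathbb E[X\mid Y]|^2 .$$
We write $\mathrm{OPT}(Q)$ for the maximum of $I_Q(W)$ over feasible $W$.

Both quantities depend only on the *precision* $A=W^\top W$. For $A\succeq0$, we write $Y_A=A^{1/2}X+Z$ with standard Gaussian $Z$, and $I_Q[A]=I(X;Y_A)$.

**Learners.** A learner maps $N$ independent samples from $Q$ to a feasible matrix $\widehat W$, possibly at random. It has *ratio* $r\ge1$ if
$$\mathrm{OPT}(Q)\le r\,\big(\mathbb E\,I_Q(\widehat W)+1\big)\quad\text{for every } n \text{ and } Q.$$
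The extra nat excuses events too rare to appear in the sample. Let $r^*(N,m,S)$ be the infimum of the achievable ratios.

The *information regret* of a learner is $\mathrm{OPT}(Q)-\mathbb E\,I_Q(\widehat W)$. Its *reconstruction regret* is $\mathbb E\operatorname{mmse}_Q(\widehat W)-\min_W\operatorname{mmse}_Q(W)$, with the minimum taken over feasible matrices.

**Rates.** Our results involve
$$\Psi(R)=m\log\Big(1+\frac{\sqrt{S/R}}{m}\Big),\qquad \rho(\ell)=\min_{R\ge1}\Big\{R+\frac{\Psi(R)}{\ell}\Big\},$$
$$\kappa=\max_{s>0}\frac{\log(1+s^2)}{2s}\approx0.402 .$$
The last maximum is attained at $s_0\approx1.98$. Every distribution satisfies $\mathrm{OPT}(Q)\le\min\{\Psi(1),\kappa\sqrt S\}$ (Appendix A.1).

## 3 RETRIEVAL LEARNER

A batch of $k$ points can reveal at most $\log k$ nats about an encoder. Once a datapoint is identifiable within its batch, the batch says little about which further measurements of it would be useful. Our learner trains on the points it cannot identify and hedges on those it can.

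**Retrieval game.** One round at precision $A$ takes a fresh batch $\mathcal D=(x_1,\dots,x_k)$ and a uniform index $J$, and generates $y=A^{1/2}x_J+z$. It then draws a guess $\widehat J$ from the posterior:
$$\Pr(\widehat J=i\mid y,\mathcal D)\propto\exp\big(-|y-A^{1/2}x_i|^2/2\big).$$
The round is a *hit* if $\widehat J=J$.

**Sketching.** Let $C=\sum_i\lambda_iu_iu_i^\top\succeq0$ be an eigendecomposition with $\operatorname{tr}C\le S$. A *sketch* of $C$ has $m$ independent rows $m^{-1/2}\sum_i\pm\sqrt{\lambda_i}\,u_i^\top$, with independent uniform signs. Every sketch is feasible.

**Algorithm.** Set $T=\lceil S^2\rceil$ and $k=\lfloor N/(2T)\rfloor$.

1. Start from $A_1=0$. For $t=1,\dots,T$, play a round at $A_t$ and put $v_t=x_J-x_{\widehat J}$. Let $A_{t+1}$ be the Frobenius projection of $A_t+\frac14v_tv_t^\top$ onto $\{A\succeq0:\operatorname{tr}A\le S\}$. Finally, choose $A$ uniformly from $A_1,\dots,A_T$.
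2. Play $T$ more rounds at $A$. Let $B$ be $S$ times the average of $x_Jx_J^\top$ over the hits, or $B=0$ if there are none.
3. Output a sketch of $(A+B)/2$.

## 4 THEORETICAL ANALYSIS

We now state the guarantees and the matching lower bounds. All proofs are in Appendix A.

### 4.1 Optimal approximation ratio

**Theorem 1.** *Let $S\ge8$, $N\ge S^3$ and $m\ge\log N$. Then*
$$r^*(N,m,S)\asymp\rho(\log N)\asymp
\begin{cases}
1+\Big(\dfrac{S}{\log^2N}\Big)^{1/3}, & m^3\ge S\log N,\\[3mm]
\dfrac{m}{\log N}\,\log\Big(2+\dfrac{S\log N}{m^3}\Big), & m^3< S\log N.
\end{cases}$$
*The retrieval learner attains the upper bound. The lower bound holds in some dimension $n\le2S$, even if the learner is given all moments of $Q$ of order at most $\log N/\log S$.*

To see where the cube root comes from, split the coordinates into $K$ blocks of size $d=\sqrt{S/K}$. One block contains fresh randomness. The others are functions of a shared seed with $O(\log N)$ nats, which is enough to make all blocks look alike in the sample. Measuring the right block yields about $d$ nats, whereas a learner obtains about $\log N+d/K$. The loss is largest when $K\asymp(S/\log^2N)^{1/3}$. Theorem 1 shows that, up to constants, no distribution is harder.

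### 4.2 Encoders based on second moments

**Proposition 1.** *Let $S\ge8$.*

*(a) For every $m$ and $Q$, a sketch $\widehat W$ of $S\,\mathbb E[XX^\top]$ satisfies*
$$\mathrm{OPT}(Q)\lesssim\rho(1)\big(\mathbb E\,I_Q(\widehat W)+1\big),\qquad\text{and}\qquad \rho(1)\le2S^{1/3}.$$

*(b) For every $m\le\sqrt S$, there is a $Q$ with $\mathrm{OPT}(Q)\gtrsim\Psi(1)$ such that $I_Q(W)\lesssim\log S$ whenever the rows of $W$ lie in the span of the top $m$ principal components.*

At $m=\lfloor\sqrt S\rfloor$, PCA is thus polynomially worse than the sketch in the worst case, however it divides its power among the components. Moreover, $\rho(1)\le\ell\rho(\ell)$ for $\ell\ge1$. In the range of Theorem 1, no training procedure can therefore improve on the worst-case ratio of this sketch by more than a factor $O(\log N)$.

### 4.3 Threshold for near-optimal learning

**Theorem 2.** *Fix $\delta\in(0,\kappa)$ and let $S\to\infty$ with $m\ge\sqrt S$.*

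*(a) If $\log N\ge(\kappa+\delta)\sqrt S$, there is a learner with information regret $o(\sqrt S)$, and a learner with reconstruction regret $o(1)$. Both bounds are uniform in $m$, $n$ and $Q$.*

*(b) If $\log N\le(\kappa-\delta)\sqrt S$ and $S$ is large enough, every learner has information regret at least $c_\delta\sqrt S$ on some $Q$, and reconstruction regret at least $c_\delta$ on some $Q$. Here $c_\delta>0$ depends only on $\delta$.*

The number $\kappa\sqrt S$ bounds the capacity of every feasible channel. Theorem 2 says that choosing the encoder alone takes, to leading exponential order, as many samples as the best such channel has distinguishable messages.

## 5 RELATED WORK

**Learned measurements.** Weiss et al. [4] and Carson et al. [5] design projections by maximizing information under a given prior. Grover and Ermon [1] train the encoder and decoder together, and Zhang et al. [6] optimize measurements under a diffusion prior. We study the worst-case cost of knowing the prior only through samples. Our sketch of the second-moment matrix resembles the first step of randomized range finding [7], which is usually analyzed for linear reconstruction.

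**Estimating mutual information.** The closest lower bounds that we know concern estimation. McAllester and Stratos [2] show that distribution-free, high-confidence lower bounds on mutual information cannot exceed $O(\log N)$. Goldfeld et al. [3] show that estimating Gaussian-smoothed entropy needs a number of samples exponential in the dimension. Our bounds apply to learners that never estimate anything. They also show that optimization behaves differently. For large $m$, a guarantee of only $\log N$ nats would give a ratio of order $\sqrt S/\log N$, and the optimal ratio is the two-thirds power of this.

**Contrastive learning.** The information in the retrieval game is the InfoNCE bound with the exact likelihood as critic [8, 9]. Step 1 is online gradient ascent [10]. The additional ingredient is Step 2, which recovers part of the information that the bound misses when it saturates.

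**Distribution testing.** Hiding entropy by avoiding collisions goes back to Batu et al. [11]. The exact constant in Theorem 2 requires masking the collisions that do occur. For this we adapt moment matching and Poissonization from [12, 13].

## 6 CONCLUSION

We determined the worst-case approximation ratio for learning a linear InfoMax encoder when $N\ge S^3$ and $m\ge\log N$, and the threshold for near-optimal learning when $m\ge\sqrt S$. At finite noise, neither the covariance nor polynomially many samples identify a near-optimal encoder in general.

These results compare against unrestricted decoders. They do not prevent learning the best encoder for a small decoder family or for structured data. Natural next steps are to treat $m<\log N$ and to find conditions on the data that remove the cube-root loss.

## A Proofs of Theoretical Results

### A.1 Auxiliary results

We repeatedly use the chain rule bound $I(X;Y)\le I(X;U)+I(X;Y\mid U)$, together with five standard facts.

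**(F1)** $I_Q[A]$ is nondecreasing in $A$. By [14], $\frac{d}{dt}I_Q[tA]=\frac12\mathbb E|A^{1/2}(X-\mathbb E[X\mid Y_{tA}])|^2$, which is nonincreasing in $t$. Hence
$$I_Q[RA]\le R\,I_Q[A]\ \ (R\ge1),\qquad \mathbb E\big|A^{1/2}(X-\mathbb E[X\mid Y_A])\big|^2\le2I_Q[A].$$

**(F2)** Let $Z$ be independent of $(X,U)$, and let $D$ be the second-moment matrix of the error of any estimator of $X$ from $U$. Since Gaussians maximize entropy,
$$I(X;WX+Z\mid U)\le\tfrac12\log\det(I+WDW^\top)\le\tfrac12\langle W^\top W,D\rangle.$$
For feasible $W$, the middle term is at most $\frac m2\log(1+S\|D\|_{\rm op}/m)$.

**(F3)** $I_Q[A']\le I_Q[A]+\frac12\|A'-A\|_{\rm op}$. Indeed, $A'\preceq A+\|A'-A\|_{\rm op}I$, and the precisions of independent observations add. Now apply (F2) with the estimator $0$.

**(F4)** If $\nu,\nu'$ are probability laws with $p'\nu'\le p\nu$, then $p'I_{\nu'}[A]\le pI_\nu[A]$. This follows from concavity of mutual information in the input law.

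**(F5)** $\mathrm{OPT}(Q)\le\min\{\Psi(1),\kappa\sqrt S\}$. The singular values $s_i$ of $W(\mathbb E XX^\top)^{1/2}$ sum to at most $\sqrt S$ by Cauchy–Schwarz. By (F2), $I_Q(W)\le\sum_i\frac12\log(1+s_i^2)$. Each term is at most $\min\{\log(1+s_i),\kappa s_i\}$, and Jensen's inequality finishes the proof.

The first lemma quantifies hedging.

**Lemma 1.** *Let $\nu,\nu'$ be laws on the unit ball with $p'\nu'\le p\nu$ and $p'>0$. Let $M=\mathbb E_\nu XX^\top$. For every feasible $W$ and $R\ge1$,*
$$p'I_{\nu'}(W)\le R\,p'I_{\nu'}[SM]+\tfrac12p\,\Psi(R).$$

*Proof.* Put $t=RS$. Under $\nu$, the best linear estimator of $X$ from $Y_{tM}$ has error matrix $M(I+tM^2)^{-1}\preceq I/(2\sqrt t)$. Under $\nu'$, the error matrix of the same estimator is at most $p/p'$ times this. By (F2),
$$I_{\nu'}(W)\le I_{\nu'}[tM]+\frac m2\log\Big(1+\frac p{p'}\frac{\sqrt{S/R}}{2m}\Big).$$
Apply (F1) and the inequality $\log(1+au)\le a\log(1+u)$ with $a=p/p'\ge1$. ∎

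The second lemma shows that a sketch of $C$ captures the information available at precision $C$, outside a part of the distribution whose mass is controlled.

**Lemma 2.** *Let $\widehat W$ be a sketch of $C$, and let $\iota=\mathbb E\,I_Q(\widehat W)$. There is a decomposition $Q=qQ_0+(1-q)Q_1$ with*
$$qI_{Q_0}[2C]\lesssim\iota+1,\qquad (1-q)\,m\lesssim\iota .$$

*Proof.* Let $U_i=(w_i,\,w_i^\top X+z_i)$ record the $i$th row and its measurement, and let $U=(U_1,\dots,U_m)$. Then $I(X;U)=\iota$. Add one more row and measurement $U_{m+1}$. The $U_i$ are i.i.d. given $X$, so the increments $I(X;U_i\mid U_{<i})$ are nonincreasing. Hence $I(X;U_{m+1}\mid U)\le\iota/m$.

Let $X'$ be an independent posterior sample given $U$. KL divergence dominates squared Hellinger distance, and the squared Hellinger distance between $\mathcal N(a,1)$ and $\mathcal N(b,1)$ is $2(1-e^{-(a-b)^2/8})$. The triangle inequality through the predictive law of the new measurement gives
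$$I(X;U_{m+1}\mid U)\gtrsim\mathbb E\min\{1,(w_{m+1}^\top(X-X'))^2\}.$$
For fixed $v$, the Rademacher sum $w_{m+1}^\top v$ has variance $v^\top Cv/m$, and its fourth moment is at most three times its variance squared. Put $\Delta=(X-X')^\top C(X-X')$. The Paley–Zygmund inequality now yields
$$\mathbb E\min\{m,\Delta\}\lesssim\iota.$$

Let $G=\mathbf 1\{\Delta>m\}$, let $q=\Pr(G=0)$, and let $Q_g$ be the law of $X$ given $G=g$. Then $(1-q)m\lesssim\iota$. Since $I(X;U,X')=\iota$, fact (F2) with the estimator $X'$ gives
$$qI_{Q_0}[2C]\le I(X;U,X'\mid G)+\mathbb E[\Delta;G=0]\le\iota+\log2+O(\iota).\qquad∎$$

For the retrieval game at precision $A$, define
$$F[A]=I(J;y\mid\mathcal D),\qquad p(A)=\Pr(\widehat J=J),\qquad \Gamma(A)=\mathbb E\,(x_J-x_{\widehat J})(x_J-x_{\widehat J})^\top .$$

**Lemma 3.** *We have $\langle A,\Gamma(A)\rangle\le4F[A]$ and $p(A)\log k\le F[A]+\log2$. For every decomposition $Q=qQ_0+(1-q)Q_1$,*
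$$F[A]\le qI_{Q_0}[A]+(1-q)\log k+\log2 .$$

*Proof.* A posterior sample has twice the squared error of the posterior mean. The first claim is therefore (F1), applied to the uniform law on each batch. The second is Fano's inequality.

For the third, let $G$ indicate the mixture component of $x_J$. Revealing $G$ costs at most $\log2$. Given $G=1$, the information about $J$ is at most $\log k$. Given $G=0$, it is at most $I(J,\mathcal D;y\mid G=0)=I_{Q_0}[A]$. ∎

### A.2 Proof of Theorem 1

Write $\ell=\log N$.

*Overview of proof strategy.* For the upper bound, we split the information of an optimal encoder into three parts. These come from the exceptional component in Lemma 2, from the misses, and from the hits. Step 1 controls the misses and Step 2 controls the hits. For the lower bound, we construct the hidden-block distribution of Section 4.1.

**Upper bound.** The assumptions give $k\ge3$ and $\ell\lesssim\log k\le\ell\le m$. Fix $R\ge1$ and an optimal matrix $W^*$, with precision $A^*$ and output $Y^*$.

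Condition on $(A,B)$, and let $\iota$ be the conditional expectation of $I_Q(\widehat W)$. Lemma 2 with $C=(A+B)/2$, followed by Lemma 3, gives a decomposition of $Q$ for which
$$qI_{Q_0}[A],\quad qI_{Q_0}[B],\quad (1-q)m,\quad \langle A,\Gamma(A)\rangle,\quad p\ell\quad\text{are all }\lesssim\iota+1, \tag{1}$$
where $p=p(A)$.

Consider a fresh round at $A$ with $X=x_J$. Let $G$ indicate the mixture component of $X$, and generate $Y^*$ with independent noise. We realize the guess in two stages:

- Draw $\widetilde X$ from the other $k-1$ points, with probabilities proportional to their likelihoods.
- Declare a hit with probability equal to the posterior weight of $J$. Otherwise, guess $\widetilde X$.

This produces the same law as the original game. The other $k-1$ points are independent of $(X,G,y)$, so $\widetilde X$ depends on $(X,G)$ only through $y$.

Partition the probability space into
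$$E_1=\{G=1\},\qquad E_2=\{G=0,\text{ miss}\},\qquad E_3=\{G=0,\text{ hit}\}.$$
Then
$$\mathrm{OPT}(Q)\le\log3+\sum_{i=1}^3\Pr(E_i)\,I(X;Y^*\mid E_i).$$

*First term.* By (F5) and (1), this is $\lesssim(\iota+1)\Psi(1)/m$. Also
$$\frac{\Psi(1)}m\le\frac12\log R+\frac{\Psi(R)}m\le R+\frac{\Psi(R)}\ell .$$

*Second term.* Revealing whether the round is a hit costs at most $\log2$. By data processing,
$$\Pr(E_2)\,I(X;\widetilde X\mid E_2)\le qI_{Q_0}[A]+\log2 .$$
Since $\mathbb E[(X-\widetilde X)(X-\widetilde X)^\top;E_2]\preceq\Gamma(A)$, fact (F2) gives
$$\Pr(E_2)\,I(X;Y^*\mid\widetilde X,E_2)\le\tfrac12\langle A^*,\Gamma(A)\rangle .$$
The second term is therefore $\lesssim\iota+1+\langle A^*,\Gamma(A)\rangle$.

*Third term.* Let $\nu$ be the law of $X$ given a hit, and let $M=\mathbb E_\nu XX^\top$. Let $p'=\Pr(E_3)$, and let $\nu'$ be the law of $X$ given $E_3$. Then $p'\nu'\le p\nu$ and $p'\nu'\le qQ_0$. By Lemma 1, (F3) and (F4), the third term is at most
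$$R\,qI_{Q_0}[B]+\tfrac12Rp\,\|B-SM\|_{\rm op}+\tfrac12p\,\Psi(R).$$

Combining these bounds with (1),
$$\mathrm{OPT}(Q)\lesssim\Big(R+\frac{\Psi(R)}\ell\Big)(\iota+1)+\langle A^*,\Gamma(A)\rangle+Rp\,\|B-SM\|_{\rm op}. \tag{2}$$

We now average over training. Since $|v_t|\le2$ and the projection is nonexpansive,
$$\|A_{t+1}-A^*\|_F^2\le\|A_t-A^*\|_F^2-\tfrac12\langle A^*-A_t,v_tv_t^\top\rangle+1 .$$
Summing gives $\sum_t\langle A^*-A_t,v_tv_t^\top\rangle\le2S^2+2T\le4T$. Given the past, $v_tv_t^\top$ has mean $\Gamma(A_t)$. Thus, by (1),
$$\mathbb E\langle A^*,\Gamma(A)\rangle\le\mathbb E\langle A,\Gamma(A)\rangle+4\lesssim\mathbb E\iota+1 .$$

In Step 2, let $\hat p$ be the fraction of hits and $\widehat M=T^{-1}\sum_{\rm hits}x_Jx_J^\top$. Given $A$, these are averages of $T$ independent terms of norm at most one, with means $p$ and $pM$. We have
$$p(B-SM)=(p-\hat p)B+S(\widehat M-pM).$$
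Hence $\mathbb E\,p\|B-SM\|_{\rm op}\le2S/\sqrt T\le2$. Taking expectations in (2) and minimizing over $R$ proves that the ratio is $\lesssim\rho(\ell)$.

**Lower bound.** We show that for every $R\ge1$,
$$r^*\gtrsim\min\{R,\Psi(R)/\ell\}. \tag{3}$$
This suffices. If $\Psi(1)\le\ell$, then $\rho(\ell)\le2$. Otherwise some $R\ge1$ satisfies $R=\Psi(R)/\ell$, and $\rho(\ell)\le2R$.

We may assume $R\le S$, since otherwise $\Psi(R)\le1$. Set
$$d=\min\{m,\lfloor\sqrt{S/R}\rfloor\},\qquad s=\frac{\sqrt{S/R}}d\ge1,\qquad K=\lceil Rs\rceil,\qquad n=Kd .$$
Then $n\le2\sqrt{RS}\le2S$ and $d\log(1+s)\gtrsim\Psi(R)$.

*Construction.* Divide the coordinates into $K$ blocks of size $d$. Choose a prime $b\in(2S,5S]$, and identify $\mathbb F_b$ with the midpoints of $b$ equal subintervals of $[-n^{-1/2},n^{-1/2}]$. Let $t=\lfloor\ell/\log S\rfloor$ and $L=KN^2$.

Draw a uniform block index $j$ and $L$ independent uniform codewords in $\mathbb F_b^n$. These define $Q$ through the following sampling rule:

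1. Choose one of the $L$ codewords uniformly.
2. Add $(h(1),\dots,h(n))$, where $h$ is a uniform polynomial over $\mathbb F_b$ of degree less than $t$.
3. Replace block $j$ by independent uniform entries.

By polynomial interpolation, any $t$ or fewer coordinates are independent and uniform. All moments of order at most $t$ are therefore the same for every such $Q$, and revealing them does not help the learner.

*The optimum.* Measure block $j$ with gain $\sqrt{S/d}$. Each measured coordinate is uniform on a grid in $[-a,a]$, where $a^2=S/(Kd^2)\in[s/2,S]$. For a continuous uniform input on $[-a,a]$, the entropy power inequality gives at least $\frac12\log(1+2a^2/(\pi e))\ge\frac12\log(1+s/9)$ nats.

The continuous input is the grid input plus an independent uniform variable of variance $a^2/(3b^2)\le1/96$. By the chain rule and (F2), the grid input loses at most $1/192$ nat. Hence
$$\mathrm{OPT}(Q)\gtrsim d\log(1+s).$$

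*The learner.* Let $\widehat W_j$ consist of the columns in block $j$. Revealing the codeword index and $h$, and applying (F2), gives
$$I_Q(\widehat W)\le\log L+t\log b+\frac{\|\widehat W_j\|_F^2}{2n}.$$
Here $\log L+t\log b\lesssim\ell$.

Except with probability at most $N^2/L=1/K$, the training samples use distinct codeword indices. Given this event, and averaging over the codewords, the samples are independent and uniform on $\mathbb F_b^n$, whatever the value of $j$. Therefore $\mathbb E\|\widehat W_j\|_F^2\le2S/K$. As $S/(nK)\le d/R$, some $Q$ in the family satisfies
$$\mathbb E\,I_Q(\widehat W)+1\lesssim\ell+d/R .$$
This proves (3).

**Evaluating $\rho$.** Since $\Psi$ decreases, $\rho(\ell)\asymp R$ for any $R\ge1$ with $\Psi(R)\asymp R\ell$.

Suppose first that $m^3\ge S\ell$. If $S\ge\ell^2$, take $R=(S/\ell^2)^{1/3}$. If $S<\ell^2$, then $1\le\rho(\ell)\le2$.

Suppose now that $u=S\ell/m^3>1$. Take $R=(m/\ell)\log(2+u)$. Then
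$$\Psi(R)=m\log\big(1+\sqrt{u/\log(2+u)}\big)\asymp R\ell.\qquad∎$$

### A.3 Proof of Proposition 1

(a) Let $M=\mathbb E_QXX^\top$, and apply Lemma 2 to $C=SM$. Bound the contribution of $Q_1$ by (F5). Bound that of $Q_0$ by Lemma 1, using $qQ_0\le Q$. For every $R\ge1$,
$$\mathrm{OPT}(Q)\le\log2+(1-q)\Psi(1)+R\,qI_{Q_0}[SM]+\tfrac12\Psi(R)\lesssim(R+\Psi(R))(\iota+1),$$
where we used $\Psi(1)/m\le R+\Psi(R)$. Now minimize over $R$. The choice $R=S^{1/3}$ shows that $\rho(1)\le2S^{1/3}$.

(b) Use the grid from A.2 with $n=2m$. Let the first block be $(h(1),\dots,h(m))$ for a uniform polynomial $h$ of degree at most one. Independently, let the second block have independent uniform grid entries, multiplied by $1/2$.

The covariance is diagonal, and the top $m$ principal components span the first block. That block has entropy at most $2\log b\lesssim\log S$. For the second block, the calculation in A.2 applies with $a^2=S/(8m^2)\ge1/8$. It gives $\mathrm{OPT}(Q)\gtrsim m\log(1+S/m^2)\ge\Psi(1)$. ∎

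### A.4 Proof of Theorem 2

Constants in this subsection may depend on $\delta$.

**Part (a).** Let $k=\lceil\exp((\kappa+\delta/2)\sqrt S)\rceil$. For a feasible $W$, let $F(W)$ and $e(W)$ be the expected information and the expected mmse of the uniform law on a random batch of size $k$. We first show that these approximate the population quantities, and then optimize them over a net.

*Bounding the likelihood ratio.* In a singular basis of $W$, write $Y_i=\sqrt{a_i}X_i+Z_i$, where $\sum_ia_i\le S$ and $\sum_iX_i^2\le1$. Put $\lambda=1/(\kappa\sqrt S)$ and $v_i=\max\{1,\lambda a_i\}$. Let $\gamma$ be the density of $\mathcal N(0,\operatorname{diag}(v_i))$, and let $\varphi$ be the standard Gaussian density. Define
$$\Lambda=\log\frac{\varphi(Y-WX)}{\gamma(Y)}=\frac12\sum_i\Big(\log v_i+\frac{Y_i^2}{v_i}-Z_i^2\Big).$$

For $v=1+s^2$, the definition of $\kappa$ gives
$$\log v+1/v-1\le2\kappa s-s^2/v\le\kappa^2v .$$
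Apply this to the indices with $v_i>1$, of which there are at most $\lambda S$, and use $a_i/v_i\le1/\lambda$. We obtain
$$\mathbb E[\Lambda\mid X]\le\frac{\kappa^2\lambda S}2+\frac1{2\lambda}=\kappa\sqrt S,\qquad \operatorname{Var}(\Lambda\mid X)\le\frac1\lambda+\frac{\lambda S}2=O(\sqrt S). \tag{4}$$

*Information.* Let $f$ be the density of $Y$. Data processing gives $F(W)\le I_Q(W)$. Jensen's inequality over the other $k-1$ batch points gives
$$I_Q(W)-F(W)\le\mathbb E\log\Big(1+\frac{e^\Lambda}k\frac{\gamma(Y)}{f(Y)}\Big)\le2\log2+\mathbb E(\Lambda-\log k)_+=O(S^{1/4}).$$
Here we used $\log(1+ab)\le\log(1+a)+\log(1+b)$, the identity $\mathbb E[\gamma(Y)/f(Y)]=1$, and (4).

*Reconstruction.* If the observation were drawn independently from $\gamma$, the hit probability would be $1/k$. A change of measure and Chebyshev's inequality therefore show that the actual hit probability satisfies
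$$p\le\Pr\big(\Lambda>\log k-\delta\sqrt S/4\big)+e^{-\delta\sqrt S/4}=o(1).$$
The batch posterior mean is $wX+(1-w)\tilde x$. Here $w$ is the posterior weight of the true index, so $\mathbb Ew=p$, and $\tilde x$ is the likelihood-weighted mean of the other points.

Those points are independent of $(X,Y)$, so $\tilde x$ is a randomized estimator of $X$ from $Y$. Its squared error exceeds that of the batch posterior mean by at most $8w$. Since side information can only reduce the mmse,
$$e(W)\le\operatorname{mmse}_Q(W)\le e(W)+8p .$$
Both approximations are uniform in $Q$ and $W$.

*Optimization.* The outputs of $W$ and $W'$ can be coupled to agree except with probability $\tau\le\mathbb E|(W-W')X|$. Conditioning on whether they agree gives
$$|F(W)-F(W')|\le\tau\log k+\log2,\qquad |e(W)-e(W')|\le4\tau. \tag{5}$$

Estimate $\mathbb EXX^\top$ from $\lceil S^4\rceil$ samples, with expected Frobenius error at most $S^{-2}$. Let $\Pi$ project onto the top $\min\{n,\lceil S^2\rceil\}$ eigenvectors of the estimate. Its remaining eigenvalues are at most $S^{-2}$. Thus every fixed feasible $W$ satisfies $\mathbb E|W(I-\Pi)X|^2\le2/S$, where the expectation includes $\Pi$.

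Up to a rotation of the output, a feasible matrix with $W=W\Pi$ has at most $\lceil S^2\rceil$ nonzero rows. These matrices have a feasible $(1/S)$-net in Frobenius norm with log-cardinality $O(S^4\log S)$. By (5), restricting to this net costs $o(\sqrt S)$ in $F$ and $o(1)$ in $e$, in expectation.

For a single batch, both the information divided by $\log k$ and the mmse lie in $[0,1]$. By Hoeffding's inequality, $\lceil S^5\rceil$ fresh batches estimate $F/\log k$ and $e$ uniformly over the net with expected error $o(1)$. Output the empirically best net point for the chosen objective. For large $S$, this uses at most $\exp((\kappa+\delta)\sqrt S)$ samples.

**Part (b).** A learner may discard samples, so we can assume $N=\lfloor\exp((\kappa-\delta)\sqrt S)\rfloor$. Fix $\theta\in(0,1)$ with $(1-\theta)\kappa>\kappa-\delta/2$, and set
$$K=\lceil24/\theta\rceil,\qquad r=\lceil2\kappa/\delta\rceil,\qquad L=\lceil e^{(\kappa-\delta/2)\sqrt S}\rceil .$$

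*Matching weights.* There are finite multisets $\mathcal P,\mathcal P'$ of positive integers, independent of $S$, such that
$$\sum_{w\in\mathcal P}w^i=\sum_{w\in\mathcal P'}w^i\quad(2\le i\le r),\qquad \sum_{w\in\mathcal P}w\ge K^2\sum_{w\in\mathcal P'}w. \tag{6}$$
To construct them, take a large integer $g$ and solve
$$\sum_{u=1}^{r-1}c_u(ug)^i=1\qquad(2\le i\le r).$$
This Vandermonde system has a rational solution with $c_u=O(g^{-2})$. Put the weight $1$ in $\mathcal P$ with multiplicity one. Put $ug$ with multiplicity $|c_u|$ in $\mathcal P'$ if $c_u>0$, and in $\mathcal P$ otherwise. The power sums agree, and the total weight of $\mathcal P'$ is $O(1/g)$. Clearing denominators gives (6).

*Construction.* A vector consists of a *core* of dimension $d_0=\lfloor(1-\theta)\sqrt S/s_0\rfloor$ and $K$ blocks of dimension $d=\lfloor\theta\sqrt{S/K}\rfloor$. Under the *base law*, the core is uniform on the sphere of radius $\sqrt{1-\theta}$. Independently, the block entries are independent uniform signs multiplied by $\sqrt v$, where $v=\theta/(Kd)$. Every such vector has norm one.

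Choose $j\in\{1,\dots,K\}$ uniformly. Form a list of (type, weight) pairs consisting of $(j,w)$ for $w\in\mathcal P$, and $(i,w)$ for $i\ne j$ and $w\in\mathcal P'$. Create $L$ independent *atoms*, each with a uniform pair from this list and an independent codeword from the base law.

To sample from $Q$, choose an atom $\alpha$ with probability proportional to its weight. Output its codeword, with the block named by its type resampled. Let $\pi_j$ be the total probability of the atoms of type $j$. By (6) and the law of large numbers, $\mathbb E(1-\pi_j)\le1/K$ for large $S$.

*The sample hides $j$.* Let each atom of weight $w$ emit $\operatorname{Poisson}(2Nw/L)$ points, and shuffle all the points. With probability $1-o(1)$ there are at least $N$. In that case the first $N$ are an i.i.d. sample from $Q$.

Define the *record* of an atom to be its count, together with its type if the count is at least two. A single point from an atom has the base law, whatever the type. Hence, after averaging over the codewords, the law of the points given the records does not depend on $j$.

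The probabilities of counts zero and one do not depend on $j$. For a count $c\ge2$, the power series of $e^{-x}x^c/c!$ contains only powers $x^i$ with $i\ge2$. By (6), for each type, the terms of degree at most $r$ have expectations independent of $j$. The law of one record thus varies with $j$ by $O((N/L)^{r+1})$ in total variation. The law of all the records varies by $O(L(N/L)^{r+1})=o(1)$.

It follows that $\mathbb E\|\widehat W_j\|_F^2\le S(1/K+o(1))$.

*The learner.* Let $\eta=I(X;Y\mid\alpha)$ for the encoder $\widehat W$. For large $S$ we have $vS/2\le d/\theta$, so (F2) gives
$$\mathbb E\eta\le\frac v2\,\mathbb E\big[\|\widehat W_j\|_F^2+(1-\pi_j)S\big]\le\frac d\theta\Big(\frac2K+o(1)\Big)\le\frac d8 .$$
Given $\alpha$, the resampled signs $\xi_1,\dots,\xi_d$ are independent and uniform. Pinsker's inequality gives
$$\sum_i\mathbb E\big(\mathbb E[\xi_i\mid Y,\alpha]\big)^2\le2\sum_iI(\xi_i;Y\mid\alpha)\le2\eta.$$
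Even a decoder that knows $\alpha$ therefore has error at least $v(d-2\eta)$. Consequently,
$$\mathbb E\,I_Q(\widehat W)\le\log L+\frac d8,\qquad \mathbb E\operatorname{mmse}_Q(\widehat W)\ge\frac34vd. \tag{7}$$

*A better encoder.* Let $W^*$ spread power $(1-\theta)S$ evenly over the core and power $\theta S$ evenly over block $j$. It has $d_0+d\le\sqrt S\le m$ rows.

The core is observed at signal-to-noise ratio at least $s_0^2$ per coordinate, and
$$\frac{\log L}{d_0}\longrightarrow\frac{(\kappa-\delta/2)s_0}{1-\theta}<\kappa s_0=\tfrac12\log(1+s_0^2).$$
By Shannon's theorem [15], a random spherical code at a fixed rate below Gaussian capacity has vanishing expected error under nearest-neighbor decoding. By symmetry this holds for each message, and the weights are independent of the codewords. So $\alpha$ is decoded with probability $1-o(1)$. All atom probabilities are $O(1/L)$, and Fano's inequality gives
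$$\mathbb E\,I(\alpha;Y^*)\ge\log L-o(\sqrt S).$$

Block $j$ is observed at signal-to-noise ratio $\theta Sv/d\ge1$ per coordinate. For an atom of type $j$, thresholding a measurement gives a binary symmetric channel with error probability below $0.159$. Each sign therefore contributes more than $1/4$ nat. Linear estimation recovers each entry with mean squared error at most $v/2$. Projecting the final estimate onto the unit ball makes the cost of a decoding failure $o(1)$ in expectation. Since $\mathbb E\pi_j\ge23/24$,
$$\mathbb E\,I_Q(W^*)\ge\log L+\frac{23}{96}d-o(\sqrt S),\qquad \mathbb E\operatorname{mmse}_Q(W^*)\le\frac{25}{48}vd+o(1). \tag{8}$$

Compare (7) and (8), recalling that $vd=\theta/K$ and that $d$ has order $\sqrt S$. For large $S$, the information regret averaged over the construction is at least $d/10$, and the averaged reconstruction regret is at least $\theta/(5K)$. Each bound therefore holds for some $Q$. ∎
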